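# Unique decomposition theorems for equilibrium problems and averages of resolvents: A rigidity method, some comments and applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Du observed that a generalized or mixed equilibrium problem becomes an ordinary one when its terms are added. We prove that for typical data this addition can be undone. Let $K$ be a separable closed convex set of dimension at least three in a real Hilbert space, and fix $u>0$. For a residual set of $k$-tuples $(A_1,\dots,A_k)$ of $u$-inverse strongly monotone operators on $K$, every monotone summand of $A_1+\dots+A_k$ is a nonnegative combination of the $A_i$ plus a skew operator. Consequently, in a separable Hilbert space of dimension at least three, a typical family of $k$ resolvents is determined by its average, up to order and additive constants. Moreover, every Lipschitz strongly monotone operator on $K$ is a sum of two indecomposable inverse strongly monotone operators. The decomposition theorem fails on every convex polygon in the plane.

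**2020 Mathematics Subject Classification:** 47H05; 47H09, 47J20, 52C25, 54E52.

**Keywords:** equilibrium problem, inverse strongly monotone operator, resolvent, extreme ray, Baire category

## 1 Introduction and preliminaries

In what follows, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $K\subset H$ is nonempty, closed and convex. The dimension of $K$ is that of its affine hull. A property of elements of a complete metric space is *typical* if it holds on a residual set.

The equilibrium problem for a bi-function $f:K\times K\to\mathbb R$ asks for $x\in K$ with $f(x,y)\ge0$ for all $y\in K$. The usual hypotheses [1,2] are:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semi-continuous.

Under them, for $r>0$ and $x\in H$ there is a unique $z=T_rx\in K$ with
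$$f(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in K,$$
and the *resolvent* $T_r$ is firmly nonexpansive [2].

For an operator $A$ and a bi-function $g$, put
$$f_A(x,y)=\langle Ax,y-x\rangle,\qquad [g](x,y)=-g(x,y)-g(y,x),$$
$$[A](x,y)=[f_A](x,y)=\langle Ax-Ay,x-y\rangle .$$
The operator $A$ is *monotone* if $[A]\ge0$, and *$u$-inverse strongly monotone* if $[A](x,y)\ge u\|Ax-Ay\|^2$. An operator or bi-function is *skew* if its bracket vanishes. A *rigid motion* of $\mathbb R^d$ means an infinitesimal one, that is, a map $x\mapsto Wx+b$ with $W$ antisymmetric.

He and Du [3] merge several problems into one in two ways. They solve a system of equilibrium problems through the average $(T_r^1+\dots+T_r^k)/k$ of its resolvents. They also point out that the generalized problem, with bi-function $f+f_A$ and $A$ inverse strongly monotone, is an ordinary equilibrium problem, and so is the mixed problem, with bi-function $f(x,y)+\varphi(y)-\varphi(x)$. Splitting methods such as [4] go in the opposite direction, since they need the separate terms. We ask what the merging forgets: *in which ways can the merged problem be taken apart?*

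Call $B:K\to H$ a *summand* of $A$ if $B$ and $A-B$ are monotone. A monotone operator $A$ that is not skew is *indecomposable* if all its summands have the form $\theta A+R$ with $R$ skew. This means that $A$ spans an extreme ray of the cone of monotone operators, modulo skew operators.

Asplund [5] split monotone operators into a subdifferential and an *acyclic* part, which has no nontrivial subdifferential summand. Explicit acyclic operators were studied in [6-8], and Shugart [9] showed that a sum of two of them need not be acyclic. Johansen [10] and Bronshtein [11] proved density theorems for extreme convex functions. Rote, Santos and Streinu [12] determined the extreme monotone maps on a finite planar set in general position, and asked what happens in space. Wang [13] studied typical resolvents. Bargetz, Dymond and Pirk [14] proved that, for a typical nonexpansive self-mapping of a bounded closed convex set, the mappings occurring in its convex decompositions form a $\sigma$-upper porous set.

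We determine all monotone summands of a typical sum of $k$ operators. Even for $k=1$, we know of no earlier example of an indecomposable inverse strongly monotone operator. The difficulty is that indecomposability is normally forced by pairs with $[A](x,y)=0$, and for these operators such a pair has $Ax=Ay$. We must therefore work with approximate equalities whose errors accumulate along long chains. The construction uses three classical ideas: Sarrus' straight-line linkage [15], Whitney's curve of critical points [16], and the edge-scaling argument for Minkowski summands of polytopes (see [17]).

We need three lemmas.

**Lemma 1.1 (Kirszbraun–Valentine; see [18])** *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. Applied to $2uA-I$, this gives the same statement for $u$-inverse strongly monotone operators.*

**Lemma 1.2** *Let $p_0,\dots,p_d\in\mathbb R^d$ be affinely independent.*

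*(a) Let $Y$ be a bounded set containing these points, and let $B:Y\to\mathbb R^d$ satisfy $|[B]|\le\eta$. There is a rigid motion $R$, depending only on the values $Bp_j$, with $\|B-R\|\le C\eta$ on $Y$. Here $C$ depends only on the $p_j$ and on $\operatorname{diam}Y$.*

*(b) Let $\Omega$ be an open set containing these points, and let $B:\Omega\to\mathbb R^d$ satisfy $|[B](x,y)|\le L\|x-y\|^2$. On each compact subset of $\Omega$, the map $B-R$ is bounded and $\frac12$-Hölder continuous, with constants that depend on $L$ but not on $B$.*

**Proof** (a) The linear map $(Bp_j)_j\mapsto([B](p_i,p_j))_{i,j}$ has the rigid motions as its kernel. After subtracting one, we have $Bp_j=O(\eta)$. Then $\langle Bx,x-p_j\rangle=O(\eta)$ for all $j$. Hence $\langle Bx,p_j-p_0\rangle=O(\eta)$, and $Bx=O(\eta)$.

(b) Subtract $R$. Local boundedness follows from (a). Let $t=\|x-y\|$ be small, and put $z=x+\sqrt t\,\nu$, where $\nu$ is a unit vector in the direction of $By-Bx$. Then
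$$\sqrt t\,\|By-Bx\|=[B](z,x)-[B](z,y)-\langle Bz-By,y-x\rangle=O(t).\qquad\square$$

**Lemma 1.3** *Let $C$ be convex, and let $C_0\subset C$ be dense and closed under rational convex combinations. Let $g:C\times C\to\mathbb R$ be continuous and affine in its second variable, with $|[g](x,y)|\le L\|x-y\|^2$. If $[g]=0$ on $C_0\times C_0$, then $[g]=0$ on $C\times C$.*

**Proof** For $z\in C_0$, the function $g(\cdot,z)=-g(z,\cdot)$ preserves rational convex combinations on $C_0$. By continuity in $z$, so does $g(\cdot,z)$ for every $z\in C$. Hence so does $[g](x,\cdot)$ for every $x\in C$.

Take $y,x_n\in C_0$ with $x_n\to x$, and a rational $t\in(0,1)$. Evaluating $[g](x,\cdot)$ at $x_n+t(y-x_n)$ and letting $n\to\infty$ gives
$$t\,|[g](x,y)|\le Lt^2\|x-y\|^2.$$
Thus $[g]=0$ on $C\times C_0$. It follows that $g(\cdot,z)$ is affine on $C$ for $z\in C_0$, and hence for all $z\in C$. The same estimate, now with $x_n=x$ and $y\in C$, completes the proof. □

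## 2 Main results and their applications

For $d\in H$ and $\kappa>0$, let
$$\mathbb B_\kappa(d)=\{v\in H:\|v\|^2\le\kappa\langle v,d\rangle\}.$$
This is the ball with center $\kappa d/2$ and radius $\kappa\|d\|/2$. An *admissible class* is a set
$$\mathcal X=\{A:K\to H:\ Ax-Ay\in C(x,y)\ \ \forall x,y\in K\},$$
where the closed convex sets $C(x,y)$ satisfy, for some $\kappa,L>0$:

(C1) $\mathbb B_\kappa(x-y)\subset C(x,y)\subset\{v:\langle v,x-y\rangle\ge0,\ \|v\|\le L\|x-y\|\}$;

(C2) $C(x,z)+C(z,y)\subset C(x,y)$ whenever $z\in[x,y]$.

Examples are the $u$-inverse strongly monotone operators for a fixed $u>0$, the firmly nonexpansive mappings ($u=1$), and the monotone $L$-Lipschitz operators. With a standard metric of uniform convergence on bounded sets, $\mathcal X$ is complete. It is convex, and by (C2) membership in it is a local property.

We will use the following observation twice.

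(D) Let $\ell_1,\dots,\ell_k$ be continuous linear functionals of an operator. If $\det(\ell_j(A_i))\ne0$ for one tuple in a product of admissible classes, then this holds on an open dense set of tuples.

Indeed, the determinant is a nonzero polynomial on every segment ending at that tuple.

We start with an example, which is an infinitesimal form of Sarrus' linkage.

**Example A** In $\mathbb R^3$, put $c=(2,2,0)$ and
$$Z^-=\{0,-\mathbf e_1,-\mathbf e_2,-\mathbf e_3\},\qquad Z^+=\{c,\ c-\mathbf e_1,\ c-\mathbf e_2,\ c+\mathbf e_3\}.$$
Let $Z$ consist of these eight points and the two *knees* $p_1=(1,0,-1)$ and $p_2=(0,1,-1)$. Define
$$\omega=0\ \text{ on }Z^-,\qquad \omega=\mathbf e_3\ \text{ on }Z^+,\qquad \omega(p_j)=\tfrac12(\mathbf e_j+\mathbf e_3).$$
Then $\omega$ is monotone. Moreover, suppose that $B:Z\to\mathbb R^3$ satisfies $|[B]|\le\eta$ on every pair where $[\omega]=0$. Then there are a rigid motion $R$ and $t\in\mathbb R$ such that
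$$B=R+O(\eta)\ \text{ on }Z^-,\qquad B=R+t\mathbf e_3+O(\eta)\ \text{ on }Z^+.$$

**Proof** For $x\in Z^-$ and $y\in Z^+$ we have
$$[\omega](x,y)=y_3-x_3,\qquad[\omega](p_j,x)=-\tfrac12(x_j+x_3),\qquad[\omega](p_j,y)=\tfrac12(2-y_j+y_3),$$
and $[\omega](p_1,p_2)=1$. All these numbers are nonnegative.

An approximate solution of a finite linear system lies within $O(\eta)$ of an exact one, so we may assume $\eta=0$. Then $B$ equals a rigid motion $R^\pm$ on $Z^\pm$. Put $D=R^+-R^-$.

For the nine pairs with $x_3=y_3=0$ we get $\langle Dy,y-x\rangle=0$. Hence the components $D_1,D_2$ vanish on the horizontal coordinate plane. The pairs joining $p_1$ to $0$ and $-\mathbf e_2$ give $(Bp_1-R^-p_1)_2=0$. Those joining it to $c$ and $c-\mathbf e_2$ give $(Bp_1-R^+p_1)_2=0$. Thus $D_2(p_1)=0$, and so $D_2\equiv0$. Likewise $D_1\equiv0$. By antisymmetry, $D_3$ is constant. □

Thus a summand can change the speed at which the two blocks separate, but it cannot rotate one against the other or change the direction of separation. Our main theorem comes from assembling many such linkages.

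To cover bi-functions, call $g:K\times K\to\mathbb R$ a *part* of $A$ if $g(x,\cdot)$ is continuous and affine for each $x$, and $0\le[g]\le[A]$. In particular $g(x,x)=0$. If $B$ is a summand of $A$, then $f_B$ is a part of $A$.

**Theorem 2.1** *Let $K$ be a separable closed convex subset of $H$ with $3\le\dim K\le\infty$. Let $k\in\mathbb N$, and let $\mathcal X_1,\dots,\mathcal X_k$ be admissible classes. For a typical $(A_1,\dots,A_k)\in\mathcal X_1\times\dots\times\mathcal X_k$, the functions $[A_1],\dots,[A_k]$ are linearly independent, and every part $g$ of $A_1+\dots+A_k$ satisfies*
$$[g]=\theta_1[A_1]+\dots+\theta_k[A_k]\quad\text{for some }\theta\in[0,1]^k.$$
*In particular, the summands of $A_1+\dots+A_k$ are exactly the operators $\sum_i\theta_iA_i+R$ with $\theta\in[0,1]^k$ and $R$ skew.*

No continuity of the summands is assumed. In the two corollaries and in Application (I), $K$ is as in Theorem 2.1.

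**Corollary 2.1** *For a tuple with the properties in Theorem 2.1, each $A_i$ is indecomposable. If $\sum_iA_i=B_1+\dots+B_l$ with all $B_j$ indecomposable, then each $B_j$ is a positive multiple of a single $A_i$ plus a skew operator.*

**Proof** If $B$ is a summand of $A_i$, then $[B]$ and $[A_i-B]$ are nonnegative combinations of $[A_1],\dots,[A_k]$. By independence, only $[A_i]$ occurs in them. Next, $B_j=\sum_i\theta_{ji}A_i+R_j$ has every $\theta_{ji}A_i$ as a summand. So exactly one $\theta_{ji}$ is nonzero. □

**Corollary 2.2** *Every Lipschitz strongly monotone operator $Q:K\to H$ is the sum of two indecomposable inverse strongly monotone operators.*

**Proof** Let $Q$ be $\alpha$-strongly monotone and $M$-Lipschitz, and put $L=8M^2/\alpha$. The sets
$$C(x,y)=\mathbb B_L(x-y)\cap\big(Qx-Qy-\mathbb B_L(x-y)\big)$$
satisfy (C2), and they satisfy (C1) with $\kappa=\alpha/2$. The map $A\mapsto Q-A$ is a homeomorphism of the resulting class. By Corollary 2.1 with $k=1$, both $A$ and $Q-A$ are indecomposable for a typical $A$. □

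**Application (I) of Theorem 2.1** *For a typical tuple in $\mathcal X_1\times\dots\times\mathcal X_k$, the following holds with $A=\sum_iA_i$. Suppose that $f_1,\dots,f_l$ satisfy (A1)-(A4), and that $\sum_jf_j$ has the same resolvent as $f_A$ for some $r>0$. Then each $f_j$ has the same resolvents and the same solutions as*
$$g_j=\sum_i\theta_{ji}f_{A_i}+s_j,$$
*where $s_j$ is skew and affine in each variable, $\theta_{ji}\ge0$, and $\sum_j\theta_{ji}=1$. If some $f_j$ has the form $\varphi(y)-\varphi(x)$, then $\varphi$ is affine.*

**Proof** Put $F=\sum_jf_j$. The resolvent of $f_A$ sends $x+rAx$ to $x$ for $x\in K$. Together with (A2), this gives
$$\langle Ax,y-x\rangle\le F(x,y)\le\langle Ay,y-x\rangle .$$
The quotients $t^{-1}f_j(x,x+t(y-x))$ decrease as $t\downarrow0$. Their sum lies between $f_A(x,y)$ and $f_A(x,y)+t\operatorname{Lip}(A)\|y-x\|^2$. So they converge, uniformly for bounded $y$, to finite limits $g_j(x,y)$ with $\sum_jg_j=f_A$.

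The functions $g_j(x,\cdot)$ are convex and lower semi-continuous, and their sum is continuous and affine. Hence each is continuous and affine. Since $g_j\le f_j$, we have $[g_j]\ge0$ for all $j$, so each $g_j$ is a part of $A$. Theorem 2.1 gives its form. Minimizers of a convex function are determined by its directional derivatives, so $f_j$ and $g_j$ have the same resolvents and solutions.

For the last assertion, define the integral of $g$ along a segment $x_t=x+t(y-x)$ to be $\int_0^1(g(x_t,y)-g(x_t,x))\,dt$. Choose $2k$ disjoint translates $\Delta_1,\Delta_1',\dots,\Delta_k,\Delta_k'$ of a small triangle in $K$. Let $\ell_i(g)$ be the difference of the circulations of $g$ around $\Delta_i$ and $\Delta_i'$.

The matrix $(\ell_i(f_{A_{i'}}))$ is typically invertible by (D). To see this, take $A_i=\frac\kappa2(I+N_i)$, where $N_i$ is nonexpansive, has nonzero circulation around $\Delta_i$, and vanishes on the other triangles.

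Each $\ell_i$ vanishes on skew bi-affine functions. It also vanishes on $g_j$ when $f_j(x,y)=\varphi(y)-\varphi(x)$, because the integral of $g_j$ along $[x,y]$ is then $\varphi(y)-\varphi(x)$. In that case all $\theta_{ji}$ vanish, so $g_j$ is skew. Therefore
$$\varphi(y)-\varphi(x)\ge g_j(x,y)=-g_j(y,x)\ge\varphi(y)-\varphi(x),$$
and $\varphi$ is affine. □

**Application (II) of Theorem 2.1** *Let $H$ be separable with $\dim H\ge3$. There is a residual set of $k$-tuples $(T_1,\dots,T_k)$ of firmly nonexpansive mappings $H\to H$ with the following properties.*

*(i) Each $T_i$ is the resolvent of a bi-function on $H\times H$ satisfying (A1)-(A4).*

*(ii) If $\frac1k\sum_iT_i=aS+(1-a)S'$, where $0<a<1$ and $S,S'$ are firmly nonexpansive, then $S$ is a convex combination of the $T_i$ plus a constant.*

*(iii) Two tuples in this set with the same average coincide up to order and additive constants.*

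**Proof** (i) Fix $n\in\mathbb N$. If $T$ is strongly monotone, there is a sphere centered at $0$ on which $\langle T'x-y,x\rangle>0$ for all $T'$ near $T$ and all $\|y\|\le n$. The monotone variational inequality for $T'-y$ on the enclosed ball has a solution. That solution cannot lie on the sphere, so $y$ is in the range of $T'$.

Strongly monotone mappings are dense, so a typical $T$ is onto. Then the maximal monotone operator $M=T^{-1}-I$ has full domain. In this case $f(x,y)=\max_{v\in Mx}\langle v,y-x\rangle$ satisfies (A1)-(A4) and has resolvent $T$ [4, Proposition 2.3].

(ii) Fix a unit vector $\nu$, a number $j\in\{0,1\}$ and $\varepsilon>0$. Consider the open set of tuples for which there is $r>0$ with
$$\|T_i(r\nu)-T_i0-jr\nu\|<\varepsilon r,\quad\forall i.\tag{2.1}$$
This set is dense. Indeed, we may assume that the maps $N_i=2T_i-I$ are $c$-Lipschitz with $c<1$. Keep their values at $0$ and outside the ball of radius $2r/(1-c)$. Prescribe $N_i(r\nu)=N_i0+(2j-1)r\nu$, and extend by Lemma 1.1. The change is uniformly $O(r)$.

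Hence a typical tuple satisfies (2.1) for both values of $j$, for all $\varepsilon$, and for a dense set of $\nu$.

Now $aS$ is a summand of $\sum_iT_i$. So $S=\sum_ib_iT_i+R$, with $b_i\ge0$ and $R$ skew and continuous. A skew operator on $H$ is affine; let $W$ be the linear part of $R$. Firm nonexpansiveness of $S$ and (2.1) with $j=0$ give $\|W\nu\|^2\le\langle W\nu,\nu\rangle=0$. Thus $R$ is constant. With $j=1$ they give $\sum_ib_i\le1$.

The same holds for the coefficients $b_i'$ of $S'$. By independence, $ab_i+(1-a)b_i'=1/k$. Hence $\sum_ib_i=1$.

(iii) By (ii), the two tuples have the same convex hull modulo constants. By independence, each tuple is the vertex set of this simplex. □

The remaining lemma of this section is the quantitative core of the proof. A *scaffold* with constant $\gamma\in(0,1]$ is a finite graph, without isolated vertices, carrying the following data.

- Each vertex $\alpha$ has values $v_1(\alpha),\dots,v_k(\alpha)\in\mathbb R^3$.
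- Along each oriented edge $e=\alpha\alpha'$, exactly one $v_i$ changes. This $i$ is the *color* of $e$, and we write $a_e=v_i(\alpha')-v_i(\alpha)$.
- Each edge has an *axis* $x(e,s)=x(e,0)+\gamma sa_e$, $0\le s\le1$. The axes are pairwise disjoint.

Put $v_i(e,s)=(1-s)v_i(\alpha)+sv_i(\alpha')$ for every $i$. Distinct edges $e,e'$ are *separated* if there is $c>0$ such that, for all $i,s,s'$,
$$\langle x(e,s)-x(e',s'),w\rangle\ge\gamma\|w\|^2+c\|w\|,\qquad w=v_i(e,s)-v_i(e',s').\tag{2.2}$$

**Lemma 2.1** *Let a scaffold, a ball in $\mathbb R^3$ and $\varepsilon>0$ be given. There are disjoint finite sets $X_e\subset\mathbb R^3$, with union $X$, and maps $u_1,\dots,u_k:X\to\mathbb R^3$ with the following properties.*

*(a) For each $x\in X_e$ there is $s$ with $\|x-x(e,s)\|\le\varepsilon$ and $\|u_ix-v_i(e,s)\|\le\varepsilon$ for all $i$.*

*(b) If $e,e'$ are equal or separated, then $\|u_ix-u_ix'\|^2\le(72/\gamma)[u_i](x,x')$ for $x\in X_e$ and $x'\in X_{e'}$.*

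*(c) Let $B:X\to\mathbb R^3$ satisfy $0\le[B]\le\sum_i[u_i]$. Then there are numbers $t_e\in[0,1]$ and rigid motions $R_\alpha$ such that, on the given ball,*
$$\|R_{\alpha'}-R_\alpha-t_ea_e\|\le\varepsilon\quad\text{for every edge }e=\alpha\alpha'.$$
*Moreover, for each $\alpha$ there are an edge $e$ at $\alpha$ and a point $x_\alpha\in X_e$ with $\|Bx_\alpha-R_\alpha x_\alpha\|\le\varepsilon$.*

**Proof** We choose a small $\lambda>0$, then $\beta\ll\lambda^2$, and finally a large even integer $m\ge\lambda^{-2}$. Put $n=m^3$ and $\sigma=m^{-7/2}$. Each axis will be replaced by $n$ copies of Example A, arranged along a serpentine path. We write $\Delta$ for the difference of a quantity at two points.

*The path.* Fix an edge $e$ of color $i$, and use an orthonormal frame in which $a_e=(0,0,b)$ with $b>0$. Let $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$, and put
$$y(s)=\big(m\tau(m^2s),\ m\tau(ms),\ ms\big),$$
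$$w(s)=v_i(e,0)+b\Big(\frac{\lambda y_1(s)}{m^3},\frac{\lambda y_2(s)}{m^2},\frac{y_3(s)}m\Big).$$
On $I_l=[l/n,(l+1)/n]$, where $0\le l<n$, the map $w$ is affine with increment $a_l=(b/n)(\pm\lambda,\pm\lambda,1)$. Each $y_j(I_l)$ lies in a unique interval $[\xi_j,\xi_j+1]$ with $\xi_j\in\mathbb Z$. Define
$$c_l=x(e,0)+\frac{\gamma b}m(\lambda\xi_1,\lambda\xi_2,\xi_3).$$
Then $\|c_l-c_{l'}\|\le2\gamma b|l-l'|/m$. We claim that for $l\ne l'$, $s\in I_l$, $s'\in I_{l'}$ and $h=|s-s'|$,
$$\langle c_l-c_{l'},w(s)-w(s')\rangle\ge\gamma b^2h\max\{\lambda^2/m,\ h/2\}.\tag{2.3}$$
The left side equals
$$\gamma b^2\big(\lambda^2m^{-4}\Delta\xi_1\Delta y_1+\lambda^2m^{-3}\Delta\xi_2\Delta y_2+m^{-2}\Delta\xi_3\Delta y_3\big),$$
and each term is nonnegative.

If $\Delta\xi_3=0$, then $I_l$ and $I_{l'}$ lie in a common interval on which $y_2$ has constant slope $\pm m^2$. If also $\Delta\xi_2=0$, they lie in one on which $y_1$ has constant slope $\pm m^3$, and then $\Delta\xi_1\neq0$. So for the largest $j$ with $\Delta\xi_j\ne0$ we have
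$$|\Delta y_j|=m^{4-j}h,\qquad|\Delta\xi_j|\ge\max\{1,|\Delta y_j|/2\}.$$
Since $m\lambda^2\ge1$, the $j$th term gives (2.3).

*The linkages.* Choose an orthogonal map $O_l$, depending only on the direction of $a_l$, with $O_l\mathbf e_3=a_l/\|a_l\|$. Let $X_e$ consist of the points
$$x=c_l+\frac\beta mO_l(z_1,z_2,\beta z_3),\qquad z\in Z,\quad0\le l<n.$$
For small $\beta$ these are distinct. At such a point, with $\omega=\omega(z)$, put
$$s(x)=\frac{l+\omega_3}n,\qquad w_ix=w(l/n)+\|a_l\|\,O_l(\beta\omega_1,\beta\omega_2,\omega_3).$$
For $j\ne i$, let $w_j$ be the constant $v_j(e,0)$ on $X_e$. Finally, put $u_jx=w_jx+\sigma x$ for all $j$.

We have $\|x-c_l\|\le3\beta/m$. Also $w_ix=w(s(x))+r_x$, where $r_x=0$ except at knees, and $\|r_x\|\le\beta b/n$ at knees. With $s=s(x)$, it follows that
$$x=x(e,s)+O(\lambda),\qquad w_ix=v_i(e,s)+O(\lambda\min\{s,1-s\}),\tag{2.4}$$
with constants depending only on the scaffold. This proves (a) and the disjointness of the sets $X_e$.

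*Proof of (b).* It suffices to show, for each $i$, that
$$[w_i]\ge0,\qquad\|\Delta w_i\|^2\le(36/\gamma)[w_i]+\sigma\|\Delta x\|^2,\tag{2.5}$$
because $[u_i]=[w_i]+\sigma\|\Delta x\|^2$ and $\|\Delta u_i\|^2\le2\|\Delta w_i\|^2+2\sigma^2\|\Delta x\|^2$. Within one set $X_e$, only the color of $e$ needs attention.

Within one linkage, $[w_i]=\beta^2\|a_l\|[\omega]/m\ge0$. Moreover $\|\Delta w_i\|=O(m^{-3})$ and $\|\Delta x\|\ge\beta^2/m$. Since $m^{-4}=o(\sigma)$, (2.5) holds for large $m$.

For linkages $l\ne l'$ on the same edge, put $h=|s(x)-s(x')|$. If either point is a knee, then $h\ge|l-l'|/(2n)$. Hence in all cases
$$\|r_x-r_{x'}\|\le4\beta bh/|l-l'|,\qquad\|\Delta w_i\|\le3bh.$$
So $[w_i](x,x')$ differs from the left side of (2.3) by at most $(18b+8\gamma b^2)\beta h/m$. For $\beta\ll\lambda^2$, this is at most half the right side of (2.3). Therefore
$$[w_i]\ge\gamma b^2h^2/4\ge\gamma\|\Delta w_i\|^2/36 .$$

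Now let $e,e'$ be separated, and fix $i$. Put $d=\min\{s,1-s\}$ if $e$ has color $i$, and $d=0$ otherwise. Define $d'$ likewise. The vector $w$ in (2.2) cannot vanish when $d>0$, since varying $s$ in both directions would contradict (2.2). The same holds when $d'>0$.

Thus the segments (or points) $v_i(e,[0,1])$ and $v_i(e',[0,1])$ meet at most in a common endpoint. Consequently $d+d'\le C\|w\|$, where $C$ depends only on the scaffold. By (2.4), $\Delta w_i=w+O(\lambda\|w\|)$. For small $\lambda$, (2.2) then gives
$$[w_i]\ge\gamma\|w\|^2+(c-O(\lambda))\|w\|\ge\gamma\|\Delta w_i\|^2/4.$$
This proves (2.5).

*Proof of (c).* From now on, constants may depend on $\lambda$ and $\beta$, but not on $m$ or $B$. Call the images of $Z^-$ and $Z^+$ the lower and upper *blocks* of a linkage.

On a pair where $[\omega]=0$, we have $0\le[B]\le k\sigma\|\Delta x\|^2=O(\sigma/m^2)$. Put $J=\beta O_l\operatorname{diag}(1,1,\beta)$. The map $z\mapsto J^{\mathsf T}B(c_l+Jz/m)$ has bracket $m[B]$. Applying Example A to it, we get a rigid motion $R_l$ and a number $t_l$ with
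$$B=R_l+O(\sigma/m)\ \text{ on the lower block},\qquad B=R_l+t_la_l+O(\sigma/m)\ \text{ on the upper block}.\tag{2.6}$$

For the pair coming from $z=c+\mathbf e_3$ and $z'=0$, we have $[w_i]=\beta^2\|a_l\|/m$, which is of order $m^{-4}$, and $[B]=t_l[w_i]+O(\sigma/m^2)$. So $t_l$ lies within $O(\sigma m^2)$ of $[0,1]$. We may therefore take $t_l\in[0,1]$ in (2.6).

Consider two blocks on whose union every $w_j$ is constant. Let $R,R'$ be their rigid motions from (2.6), and let $r$ be the diameter of their union. For $x$ in the first block and $x'$ in the second, $0\le[B](x,x')\le k\sigma r^2$. Hence
$$\langle(R'-R)x',x'-x\rangle=O(\sigma r^2).$$
Each block is a tetrahedron of fixed shape, scaled by $1/m$. Taking differences in $x$ gives $(R'-R)x'=O(\sigma r^2m)$ on the second block. Thus $R'-R=O(\sigma r^2m^2)$ on the given ball.

For the upper block of linkage $l$ and the lower block of linkage $l+1$, we have $r=O(1/m)$, so this error is $O(\sigma)$. For the end blocks of two edges at a common vertex, it is $O(\sigma m^2)$.

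Let $R_\alpha$ be the rigid motion of one end block at $\alpha$, and let $x_\alpha$ be a point of that block. Summing along $e=\alpha\alpha'$ gives
$$R_{\alpha'}-R_\alpha=\sum_lt_la_l+O(\sigma m^3).$$
Here $\sigma m^3=m^{-1/2}$. The sum is within $2b\lambda$ of $t_ea_e$, where $t_e=n^{-1}\sum_lt_l\in[0,1]$. This proves (c). □

## 3 Proof of Theorem 2.1

Take $\kappa$ and $L$ common to all the classes, and put $\mathcal X=\prod_i\mathcal X_i$.

In Steps 1-5, $E$ is a three-dimensional affine subspace spanned by points of $K$. We write $\Omega$ for the interior of $K\cap E$ in $E$, and we fix a nonempty finite set $Y\subset\Omega$. After a translation, we identify $E$ with $\mathbb R^3\subset H$. Let $P$ be the orthogonal projection onto $E$. A *loop* is a smooth embedded closed curve in $\Omega$. Define
$$d_{E,Y}(A_1,\dots,A_k)=\sup_B\ \min_{\theta\in[0,1]^k}\ \max_{Y\times Y}\Big|[B]-\sum_i\theta_i[A_i]\Big|,$$
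where $B$ ranges over the maps $\Omega\to E$ with $0\le[B]\le\sum_i[A_i]$.

The first five steps show that every tuple can be approximated by tuples for which $d_{E,Y}$ is arbitrarily small. They use a number $\delta\in(0,1/4]$, which depends only on $k$ and is fixed in Step 3.

**Step 1:** *Given a loop $\Gamma$, an open set $U\supset\Gamma$ in $H$, and $\varepsilon>0$, there are a loop $\Gamma'\subset U$ within Hausdorff distance $\varepsilon$ of $\Gamma$ and a $25$-Lipschitz map $\Phi:K\to K$ such that:*

- *$\Phi$ moves points by at most $\varepsilon$;*
- *$\Phi$ is the identity outside a closed subset of $H$ contained in $U$;*
- *$\Phi$ is locally $\varepsilon$-Lipschitz near $\Gamma'$.*

For small $r$, the nearest point map $\pi$ onto $\Gamma$ is well defined and locally $2$-Lipschitz on the $3r$-neighborhood of $\Gamma$ in $H$. Let $\chi:H\to[0,1]$ be $1/r$-Lipschitz, equal to $1$ within distance $r$ of $\Gamma$, and equal to $0$ beyond distance $2r$. Then
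$$\Phi_\Gamma x=x+\chi(x)(\pi x-x)$$
is $5$-Lipschitz and maps $K$ into $K$.

Let $p(s)$, $s\in\mathbb R/2\pi\mathbb Z$, be a regular parametrization of $\Gamma$, and let $\nu_1(s),\nu_2(s)$ be a smooth orthonormal normal frame in $E$. Let $\Gamma'$ be the coil
$$p'(s)=p(s)+\tfrac r2\big(\cos(Ns)\,\nu_1(s)+\sin(Ns)\,\nu_2(s)\big).$$
It is embedded, since $\pi(p'(s))=p(s)$. Its speed tends uniformly to infinity with the integer $N$. So the local Lipschitz constant of $\pi|_{\Gamma'}$ tends to zero.

Take $\Phi=\Phi_\Gamma\circ\Phi_{\Gamma'}$, where $\Phi_{\Gamma'}$ is built with a much smaller radius. For small $r$ and large $N$, it has the stated properties.

**Step 2:** *Let $(A_i)\in\mathcal X$. For small $\eta>0$ and $\mu=\eta/\delta$, there are a tuple $(A_i^\eta)\in\mathcal X$, a loop $\Gamma$ passing within $\eta$ of every point of $Y$, and $\rho_0>0$ such that*
$$\|A_i^\eta x-A_i^\eta y-\mu(x-y)\|\le\delta\mu\|x-y\|\tag{3.1}$$
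*whenever $x,y\in K$ lie within $\rho_0$ of the same point of $\Gamma$. Moreover, $A_i^\eta\to A_i$ as $\eta\to0$.*

Choose an integer $N\ge50L/\eta$, and put $\varepsilon=\eta/(2L+N)$. Start with a loop $\Gamma_0\supset Y$ and $U_0=H$. For $j=1,\dots,N$, apply Step 1 to $\Gamma_{j-1}$ and $U_{j-1}$ to obtain $\Gamma_j$ and $\Phi_j$. Let $U_j\subset U_{j-1}$ be an open neighborhood of $\Gamma_j$ on which $\Phi_j$ is locally $\varepsilon$-Lipschitz. Put $\Gamma=\Gamma_N$ and
$$\bar A_i=\frac1N\sum_{j=1}^NA_i\circ\Phi_j .$$
Then $\|\bar A_i-A_i\|\le\eta$ on $K$.

Given $x\in K$, let $j$ be the largest index with $x\in U_j$. Near $x$, the terms with index at most $j$ are $L\varepsilon$-Lipschitz, and those with index at least $j+2$ equal $A_i$. The remaining term, if there is one, is $25L$-Lipschitz. So near $x$, the map $\bar A_i$ is $tA_i$ plus an $\eta$-Lipschitz map, for some $t\in[0,1]$. On $U_N$ we have $t=0$.

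The sets $C_i(x,y)$ defining $\mathcal X_i$ are convex and contain $0$. Subdividing a segment and using (C2), we see that $\bar A_ix-\bar A_iy$ is within $\eta\|x-y\|$ of $C_i(x,y)$ for all $x,y\in K$. Put
$$A_i^\eta=(1-2\mu/\kappa)\bar A_i+\mu I .$$
Since $\eta\le\mu$, the vector $A_i^\eta x-A_i^\eta y$ is a convex combination of a point of $C_i(x,y)$ and a point of $\mathbb B_\kappa(x-y)$. Hence $A_i^\eta\in\mathcal X_i$.

Finally, choose $\rho_0$ so small that the closed $\rho_0$-neighborhood of $\Gamma$ lies in $U_N$ and meets $E$ only inside $\Omega$. Then (3.1) holds.

**Step 3:** *We construct a scaffold along $\Gamma$.*

Let $h>0$ be small. In Steps 3 and 4 we rescale by $1/h$, keeping the names $K,\Omega,\Gamma$. Put
$$\hat A_ix=\frac{A_i^\eta(hx)}{\mu h},\qquad G_i=P\hat A_i,\qquad\rho=\frac{\rho_0}{2h},\qquad\mathcal T=\{x\in K:\operatorname{dist}(x,\Gamma)<\rho\}.$$
By (3.1),
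$$\|\hat A_ix-\hat A_iy-(x-y)\|\le\delta\|x-y\|\qquad(x,y\in\mathcal T,\ \|x-y\|\le\rho).\tag{3.2}$$
As $h\to0$, both $\rho$ and the tubular radius of $\Gamma$ tend to infinity. In this step, implied constants depend only on $k$.

For $q\in k\mathbb Z^3\cap\mathcal T$, choose $V_i(q)\in E$ within $\delta$ of $G_iq$. Choose these points generically, so that the four values of $V_i$ on each elementary square of $k\mathbb Z^3$ are affinely independent. Extend $V_i$ affinely along the edges of this *coarse* lattice.

Let $\mathcal G$ be the union of the grid graphs on the cubes $y+\{0,\dots,k\}^3$, where $y$ runs over the vertices of the closed unit lattice cubes that meet $\Gamma$. These points $y$ form a connected subgraph of $\mathbb Z^3$. For a vertex $z$ of $\mathcal G$, put
$$q_i(z)=\Big(k\Big\lfloor\frac{z_j+i}k\Big\rfloor\Big)_{j=1}^3,\qquad v_i(z)=V_i(q_i(z)).$$
Along an edge from $z$ to $z+\mathbf e_j$, exactly one $q_i$ changes, namely the one with $k\mid z_j+1+i$. This $i$ is the color of the edge.

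For such an edge, let $o=z+\mathbf e_j/2$ be its midpoint, and write
$$q=q_i(z),\qquad a=V_i(q+k\mathbf e_j)-V_i(q),\qquad\hat a=a/\|a\|,\qquad\bar v=V_i(q)+a/2.$$
Thus $a=k\mathbf e_j+O(\delta)$. Let $\nu$ be the projection of $o-q$ onto $a^\perp$, and put $o^*=q+\langle o-q,\mathbf e_j\rangle\hat a$. Then $o^*+\nu=o+O(\delta)$. Edges with the same color and the same coarse edge $[q,q+k\mathbf e_j]$ share $a$, $\bar v$ and $o^*$, but have different vectors $\nu$.

Let $0<\zeta\le\delta$. Subdivide the edge by a new vertex, at which $v_i=\bar v+\zeta\nu$ and the other values are unchanged. Give the two half-edges the axes
$$x=o^*+\nu\pm r(\nu)\hat a+\delta(v_i-\bar v),\qquad r(\nu)=\frac14+\frac{\zeta\|\nu\|^2}{\|a\|}.\tag{3.3}$$
Here $v_i$ runs through its values on the half-edge, and the minus sign belongs to the half at $z$. These axes lie within $O(\delta)$ of the points $p=o\pm\mathbf e_j/4$. For small $\delta$ they are disjoint, so we have a scaffold with $\gamma=\delta$.

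We claim that, for small $\delta$, *distinct half-edges whose axes are within distance $100k$ are separated.* Fix $i$, and distinguish two cases.

*Case 1: both half-edges have color $i$ and the same coarse edge.* By (3.3), $\Delta x=D+\delta\Delta v_i$ for a constant vector $D$. By convexity, it suffices to check that $\langle D,\Delta v_i\rangle>0$ at each pair of endpoints where $\Delta v_i\ne0$. Relative to $\bar v$, the endpoint values are $\pm a/2$ and $\zeta\nu$. The products are as follows.

- At the two middle vertices, the product is $\zeta\|\nu-\nu'\|^2$.
- If the signs in (3.3) agree, then $\nu\ne\nu'$ and the two outer values coincide. At one middle and one outer vertex, the product is
$$\zeta\langle\nu-\nu',\nu\rangle-\tfrac12(r(\nu)-r(\nu'))\|a\|=\tfrac\zeta2\|\nu-\nu'\|^2 .$$
- If the signs differ, the product at the two outer vertices is $(r(\nu)+r(\nu'))\|a\|$. At one middle and one outer vertex, it is
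$$\zeta\langle\nu-\nu',\nu\rangle+\tfrac12(r(\nu)+r(\nu'))\|a\|\ge\|a\|/4 .$$

So (2.2) holds.

*Case 2: all other pairs.* Consider a half-edge leaving the grid vertex $z$ in direction $\pm\mathbf e_j$, so that $p=z\pm\mathbf e_j/4$. If its color is $i$, let $\Psi$ run linearly from $q_i(z)$ to $q_i(z)\pm k\mathbf e_j/2$. Otherwise let $\Psi=q_i(z)$. In both cases,
$$v_i=V_i(\Psi)+O\big(\zeta\operatorname{dist}(\Psi,k\mathbb Z^3)\big).$$
The points $\Psi,\Psi'$ of our two half-edges are not interior to the same coarse edge. So they are joined by a path along coarse edges that has length $O(\|\Delta\Psi\|)$ and contains a coarse vertex. By (3.2),
$$\Delta v_i=\Delta\Psi+O(\delta\|\Delta\Psi\|).$$

In each coordinate, $p_j<p_j'$ implies $\Psi_j\le\Psi_j'$ and $p_j'-p_j\ge1/4$. Suppose instead that $p_j=p_j'$ but $\Psi_j\ne\Psi_j'$. Then both half-edges are parallel to $\mathbf e_j$ and have color $i$, and $|\Delta\Psi_j|\le k/2$. Their coarse edges differ, so another coordinate of $\Delta\Psi$ has modulus at least $k$. In all cases,
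$$\langle\Delta p,\Delta\Psi\rangle\ge\|\Delta\Psi\|/8 .$$
Now $\Delta x=\Delta p+O(\delta)$, and $\Delta x,\Delta v_i=O(1)$. For $\delta$ small in terms of $k$ alone, we conclude that
$$\langle\Delta x,\Delta v_i\rangle\ge\|\Delta v_i\|/16\ge\delta\|\Delta v_i\|^2+\|\Delta v_i\|/32 .$$
This proves the claim and fixes $\delta$.

**Step 4:** *We turn the scaffold into a tuple in $\mathcal X$.*

Apply Lemma 2.1 with a small $\varepsilon$ and a ball containing the $2$-neighborhood of $\mathcal G$. The set $X$ lies within $5k$ of $\Gamma$, and $\|u_ix-G_ix\|\le6k$ on $X$.

By (3.2) and the contraction principle, there is $x^*\in E$ within $8k$ of $x$ such that $G_ix^*=u_ix$. Put $\tilde u_ix=\hat A_ix^*$. Then
$$P\tilde u_i=u_i,\qquad[\tilde u_i]=[u_i],\qquad\|\tilde u_i-\hat A_i\|\le10k\quad\text{on }X.$$
Let $\mathcal T_0$ be the set of points of $\mathcal T$ at distance at least $50k$ from $\Gamma$. Put $\tilde u_i=\hat A_i$ on $\mathcal T_0$.

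Let $\Lambda=216/\delta$. Call a map $u$ on a subset of $\mathcal T$ *good* if $\|\Delta u\|^2\le\Lambda[u]$ for all pairs at distance at most $\rho$. By (3.2), such a pair satisfies this inequality whenever
$$\|ux-\hat A_ix\|+\|uy-\hat A_iy\|\le\|x-y\|/4,\tag{3.4}$$
because then $\|\Delta u-\Delta x\|\le\|\Delta x\|/2$.

The map $\tilde u_i$ is good on $X\cup\mathcal T_0$. For pairs in $X$ at distance at most $80k$, use Lemma 2.1(b), Step 3 and the bound $\|\Delta\tilde u_i\|\le\frac53\|\Delta u_i\|$. All other pairs satisfy (3.4).

Every point of $\mathcal T\setminus\mathcal T_0$ is within $100k$ of a point of $\mathcal T_0$: go to the nearest point of $\Gamma$, and then move a distance $50k$ along a normal in $E$. Hence every good extension $u$ of $\tilde u_i$ satisfies
$$\|u-\hat A_i\|\le\Lambda':=100k(\Lambda+2).\tag{3.5}$$

Assume $\rho\ge16\Lambda'$, and take a maximal good extension $u$ by Zorn's lemma. Suppose that some $z\in\mathcal T$ is outside its domain. Apply Lemma 1.1 to the part of the domain within $\rho/2$ of $z$, and so define $uz$. This value also satisfies (3.5). Points at distance between $\rho/2$ and $\rho$ from $z$ are then covered by (3.4), which contradicts maximality. So $u$ is defined on all of $\mathcal T$.

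Extend $u$ by $\hat A_i$ to the rest of $K$, and undo the scaling by putting $A_i'x=\mu h\,u(x/h)$. For $\eta$ small we have $\mu\Lambda\le\kappa$. Near each point, $A_i'$ then either equals $A_i^\eta$ or has increments in $\mathbb B_\kappa(x-y)$. By (C1) and (C2), $A_i'\in\mathcal X_i$. Moreover, $\|A_i'-A_i^\eta\|\le\mu h\Lambda'$ on $K$.

**Step 5:** *We show that $d_{E,Y}(A_1',\dots,A_k')$ is small.*

Let $B:\Omega\to E$ satisfy $0\le[B]\le\sum_i[A_i']$. Apply Lemma 2.1(c) to $\hat Bx=B(hx)/(\mu h)$. Add the relations for the two halves of an edge $e=zz'$ of $\mathcal G$, and write $a_e$ for its vector $a$ from Step 3. We get $t_e\in[0,1]$ with
$$R_{z'}-R_z=t_ea_e+O(\zeta+\varepsilon).\tag{3.6}$$
So, up to $O(\zeta+\varepsilon)$, the numbers $t_e$ solve the linear system
$$\sum_{e\in\partial Q}\pm t_ea_e=0,\qquad Q\text{ a unit square of }\mathcal G.\tag{3.7}$$

Consider an exact solution of (3.7). If a square has two colors, its opposite sides carry equal vectors $a_e$, and the two vectors are independent. Hence opposite sides have equal coefficients. If a square has one color, then the affine independence of the four values of $V_i$ forces all four coefficients to be equal.

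Within one of the cubes forming $\mathcal G$, it follows that all edges crossing a given plane $\{x_j=n+\frac12\}$ have the same coefficient. Every color occurs in each direction, and two nonparallel planes of the same color cross in a square of that color. So the coefficient depends only on the color. Neighboring cubes share edges of every color, so this holds throughout $\mathcal G$.

The system (3.7) does not depend on $\zeta$, $\varepsilon$ or $B$. Hence our approximate solution satisfies $t_e=\theta_i+O(\zeta+\varepsilon)$ on the edges of color $i$, for some $\theta\in[0,1]^k$. The constant depends only on $\mathcal G$ and the $V_i$.

Choose $\zeta$ and $\varepsilon$ small after $\mathcal G$ and the $V_i$ have been fixed. Summing (3.6) along paths gives a rigid motion $R$ with
$$\Big\|R_z-R-\sum_i\theta_iv_i(z)\Big\|\le1$$
on our ball, for every vertex $z$ of $\mathcal G$. In the original scale, this yields a rigid motion $R'$ with
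$$\Big\|B-R'-\sum_i\theta_iPA_i^\eta\Big\|\le C(k)\,\mu h\quad\text{at all the points }hx_z.$$

Every point of $Y$ is within $\eta+3h$ of one of these points. Apply Lemma 1.2(b) on a fixed compact neighborhood of $Y$ in $\Omega$. It gives
$$d_{E,Y}(A_1',\dots,A_k')\le C\sqrt{\eta+h},$$
with $C$ independent of $\eta$ and $h$. Taking first $\eta$ and then $h$ small, we see that $\{d_{E,Y}<1/n\}$ is dense in $\mathcal X$ for every $n$.

**Step 6:** *We conclude by Baire's theorem.*

The function $d_{E,Y}$ is upper semi-continuous. Indeed, take a convergent sequence of tuples, together with maps $B_n$ that nearly attain the suprema. Subtract suitable rigid motions. By Lemma 1.2(b), a subsequence of $B_n$ converges locally uniformly, and its limit is a competitor for the limit tuple. Hence $\{d_{E,Y}=0\}$ is residual.

Let $Y$ run through an increasing sequence of finite sets whose union is dense in $\Omega$. By compactness of $[0,1]^k$ and Lemma 1.2(b), a typical tuple has the following property: every $B:\Omega\to E$ with $0\le[B]\le\sum_i[A_i]$ satisfies $[B]=\sum_i\theta_i[A_i]$ on $\Omega\times\Omega$, for some $\theta\in[0,1]^k$.

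A part $g$ of $\sum_iA_i$ has the form $f_B$ on $\Omega\times\Omega$. Applying Lemma 1.3 to $g-\sum_i\theta_if_{A_i}$, we obtain $\theta^E\in[0,1]^k$ with
$$[g]=\sum_i\theta^E_i[A_i]\quad\text{on }(K\cap E)\times(K\cap E).\tag{3.8}$$

Fix a nondegenerate segment $S\subset K$ with unit direction $\nu$. The functions $[A_i]$ are typically independent on $S\times S$. This follows from (D), with evaluation of the bracket at the endpoints of $k$ disjoint subsegments. A witnessing tuple is $A_ix=\kappa\phi_i(\langle x,\nu\rangle)\nu$, where $\phi_i$ is nondecreasing, is $1$-Lipschitz, and increases only on the $i$th subsegment.

Let $K_0\subset K$ be countable, dense and closed under rational convex combinations. For each pair $x,y\in K_0$, choose a three-dimensional affine subspace $E\supset S\cup\{x,y\}$ spanned by points of $K$. A typical tuple satisfies (3.8) for all these countably many $E$. By independence on $S\times S$, all the vectors $\theta^E$ belonging to a given $g$ coincide.

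Thus $[g]=\sum_i\theta_i[A_i]$ on $K_0\times K_0$. By Lemma 1.3, this holds on $K\times K$, and Theorem 2.1 is proved. □

## 4 Further remarks

**Remark 4.1** The hypothesis $\dim K\ge3$ cannot be replaced by $\dim K\ge2$. In fact, *if $K$ is a convex polygon in $H=\mathbb R^2$, then no inverse strongly monotone operator on $K$ is indecomposable.*

Let $A$ be $u$-inverse strongly monotone and nonconstant. If $A$ took the same value $c$ at all vertices $q$, then averaging the inequalities $u\|Ax-c\|^2\le\langle Ax-c,x-q\rangle$ would give $A\equiv c$. So there are two sides $S_1,S_2$ at whose endpoints $[A]>0$.

We use [12, Proposition 2.8]. For a finite planar set in general position, the extreme rays of the polyhedral cone of monotone maps, modulo rigid motions, are the motions of pointed pseudo-triangulations with one convex hull edge removed. In particular, each has positive bracket on at most one edge of the hull.

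Let $Y\subset K$ be a finite set in general position that contains the vertices. Decompose $A|_Y$ into extreme rays, and add those that are positive on $S_1$. This gives a summand $B$ on $Y$ with $[B]=[A]$ at the endpoints of $S_1$ and $[B]=0$ at the endpoints of $S_2$.

By Lemma 1.2(a), these maps can be chosen with a bound independent of $Y$. By approximation, they exist for every finite $Y\subset K$ containing the vertices. Tychonoff's theorem then gives such a summand on all of $K$, and its bracket is not proportional to $[A]$.

We do not know whether Theorem 2.1 holds when $K$ is the whole plane.

**Remark 4.2** Inverse strong monotonicity allows $Ax-Ay$ to be nearly orthogonal to $x-y$ when $\|Ax-Ay\|/\|x-y\|$ is small. Some freedom of this kind is necessary. Suppose that $A$ is continuous and nonconstant, and that
$$[A](x,y)\ge c\|Ax-Ay\|\,\|x-y\|,\quad\forall x,y\in K,$$
for some $c>0$. Then $B=\frac12(A+cN\circ A)$ is a summand of $A$ for every nonexpansive $N$.

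Take a segment with unit direction $\nu$ on which $\langle Ax,\nu\rangle$ is not constant. Let $b$ be a value strictly between its extreme values, and put $Nv=\min\{\langle v,\nu\rangle,b\}\nu$. Then $[B]/[A]$ equals $(1+c)/2$ at the ends of one subsegment and $1/2$ at the ends of another. So $A$ is not indecomposable.

This applies to all Lipschitz strongly monotone operators, which are dense in every admissible class. Hence "typical" in Theorem 2.1 cannot be improved to "on an open dense set".

## 5 Conclusion

Mixed and generalized equilibrium problems can be written as ordinary ones, as He and Du observed. On a separable closed convex set of dimension at least three, however, the sum of a typical tuple of operators from admissible classes determines its terms up to order, positive factors and skew operators. In a separable Hilbert space of dimension at least three, the average of a typical tuple of resolvents determines them up to order and additive constants. These are uniqueness statements, and they do not provide an algorithm for recovering the terms.
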